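# A direct proof that the value function and optimal strategy are even and quasi-convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakravorty and Mahajan gave conditions under which a Markov decision process (MDP) has an even and quasi-convex value function and optimal strategy. Their proof builds a second, "folded" MDP and applies two theorems on monotone MDPs to it. This note gives a self-contained proof by a single backward induction. Slicing the value function into level sets expresses the value-action function in terms of the two functions that appear in the hypotheses, and every conclusion follows from that formula. The tie-breaking rule in the original statement is also corrected. The same proof covers discounted costs and integer states.

## I. Introduction

### A. Motivation

The theory of monotone optimal strategies for MDPs is classical [2]–[6], and a recent account is given in [7]. In problems such as remote estimation the state is a signed error, and the optimal action should grow with the magnitude of that error. Chakravorty and Mahajan [1, Theorem 1] found general conditions for this to happen.

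Their proof has three stages. One induction shows that the solution of the dynamic program is even. A second shows that it agrees with the solution of a folded MDP on the non-negative states. Finally, two results from [3, Sec. 4.7] are applied to the folded MDP. These rest on a third induction and are stated for integer states, so their proofs must be carried over to real states. We know of no other published proof of the theorem, and later work on related models takes the same folding route [8], [9].

This note replaces the three stages by one. States are compared by absolute value from the start, which makes evenness a special case of monotonicity. We then compute the difference between the value-action functions at two states. Its sign gives the result for the value function, and its monotonicity in the action gives the result for the strategy.

The tools are classical, and the contribution is the shorter route. The slicing is the layer-cake formula [10, Theorem 1.13]. Using it to pass from tail probabilities to expectations is the standard argument for stochastic dominance, and corresponds to the summation by parts in [3, Lemma 4.7.2]. General forms of this principle appear in [5, Sec. 3.9] and [6]. The final comparison of two actions is the exchange argument of Topkis [4]. All these steps are carried out below, and the only theorem invoked is Tonelli's, which allows the order of integration of a non-negative function to be changed.

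### B. Model and problem formulation

The model is that of [1]. The state space $\mathbb X$ is $\mathbb R$ or an interval $[-a,a]$, and $\mathbb X_{\ge0}$ is its non-negative part. The action space $\mathbb U\subseteq\mathbb R$ is countable or compact. When action $u$ is taken in state $x$, the next state $Z$ has density $p(\cdot|x;u)$, and we write $\mathbb P_{x,u}$ and $\mathbb E_{x,u}$ for the corresponding probability and expectation. With per-step costs $c_t(x,u)$ for $1\le t<T$ and terminal cost $c_T(x)$, the dynamic program is $V_T=c_T$ and

$$
Q_t(x,u)=c_t(x,u)+\mathbb E_{x,u}[V_{t+1}(Z)],\qquad V_t(x)=\min_{u\in\mathbb U}Q_t(x,u). \tag{1}
$$

The largest and smallest optimal actions are

$$
\overline g_t(x)=\max\operatorname*{arg\,min}_{u\in\mathbb U}Q_t(x,u),\qquad
\underline g_t(x)=\min\operatorname*{arg\,min}_{u\in\mathbb U}Q_t(x,u). \tag{2}
$$

As in [1], the functions in (1) are taken to be real-valued and the extrema in (1) and (2) are taken to exist. The costs need not be bounded.

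The words increasing and decreasing are used in the weak sense. A function $f(x,u)$ is *submodular* on $\mathbb X_{\ge0}\times\mathbb U$ if $f(x',u)-f(x,u)$ is decreasing in $u$ whenever $0\le x\le x'$. A function $f$ on $\mathbb X$ is *even and quasi-convex* if it is even and is increasing on $\mathbb X_{\ge0}$. Equivalently,

$$
f(x)\le f(x')\quad\text{whenever } |x|\le|x'|. \tag{3}
$$

Indeed, applying (3) to the pairs $(x,-x)$ and $(-x,x)$ gives evenness.

### C. Main result

For $y\in\mathbb X_{\ge0}$, $x\in\mathbb X$ and $u\in\mathbb U$, let

$$
S(y|x;u)=1-\int_{\{z\in\mathbb X\,:\,z<y\}}\big[p(z|x;u)+p(-z|x;u)\big]\,dz. \tag{4}
$$

The conditions of [1], each required for all $t<T$, $u\in\mathbb U$ and $y\in\mathbb X_{\ge0}$, are as follows.

- **(C1)** $c_T$ and $c_t(\cdot,u)$ are even and quasi-convex.
- **(C2)** $p(z|x;u)=p(-z|{-x};u)$ for all $x,z\in\mathbb X$.
- **(C3)** $S(y|\cdot\,;u)$ is increasing on $\mathbb X_{\ge0}$.
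- **(C4)** $c_t$ is submodular on $\mathbb X_{\ge0}\times\mathbb U$.
- **(C5)** $S(y|\cdot\,;\cdot)$ is submodular on $\mathbb X_{\ge0}\times\mathbb U$.

**Theorem 1** (Chakravorty and Mahajan). *If (C1)–(C3) hold, every $V_t$ is even and quasi-convex. If (C1)–(C5) hold, so are the optimal strategies $\overline g_t$ and $\underline g_t$ for every $t<T$.*

**Remark 1** (Ties). The arXiv text of [1] defines $g_t^*$ to be $\overline g_t$ for $x\ge0$ and $\underline g_t$ for $x<0$. This mixed rule need not be even. Take $\mathbb X=\mathbb R$, $\mathbb U=\{0,1\}$, zero costs, and a standard normal $Z$ for all $(x,u)$. Then (C1)–(C5) hold, but $g_t^*(1)=1$ and $g_t^*(-1)=0$. Ties must therefore be broken in the same way on both sides of the origin, as in (2).

Theorem 1 also settles the behavior of the mixed rule. Under (C1)–(C5), $g_t^*$ is decreasing for $x<0$ and increasing for $x\ge0$. It is even exactly when the optimal action is unique at every $x\ne0$.

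## II. Monotonicity in the absolute value of the state

### A. Proof of Theorem 1

Substituting $-z$ for $z$ in the second term of the integral in (4) gives

$$
S(y|x;u)=1-\mathbb P_{x,u}(Z<y)-\mathbb P_{x,u}(Z>-y)=\mathbb P_{x,u}(|Z|\ge y)-1. \tag{5}
$$

By (C2), this is even in $x$.

We use backward induction. By (C1), $V_T$ satisfies (3). Suppose that $V=V_{t+1}$ satisfies (3), and put $m=V(0)$ and $M=\sup V\le\infty$. For $m\le s<M$, let

$$
r(s)=\inf\{|z|:V(z)>s\}\in\mathbb X_{\ge0}.
$$

By (3), the sets $\{z:V(z)>s\}$ and $\{z:|z|\ge r(s)\}$ can differ only at the points $\pm r(s)$, which have probability zero. Since $V(z)=m+\int_m^M\mathbf 1\{V(z)>s\}\,ds$, Tonelli's theorem and (5) give

$$
\boxed{\,Q_t(x,u)=c_t(x,u)+m+\int_m^M\big[1+S(r(s)|x;u)\big]\,ds.\,} \tag{6}
$$

Fix $x,x'$ with $|x|\le|x'|$ and let $D(u)=Q_t(x',u)-Q_t(x,u)$. By (6),

$$
D(u)=\big[c_t(x',u)-c_t(x,u)\big]+\int_m^M\big[S(r(s)|x';u)-S(r(s)|x;u)\big]\,ds. \tag{7}
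$$

Since $c_t$ and $S$ are even in the state, $x$ and $x'$ may be replaced by $|x|$ and $|x'|$ in both brackets.

*The value function.* By (C1) and (C3), both brackets are non-negative. Hence $Q_t(x,u)\le Q_t(x',u)$ for all $u$, and so $V_t(x)\le V_t(x')$. Thus $V_t$ satisfies (3), which completes the induction.

*The strategy.* By (C4) and (C5), both brackets are decreasing in $u$, and hence so is $D$. Let $v=\overline g_t(x)$ and $w=\overline g_t(x')$, and suppose that $w<v$. Then

$$
0\le Q_t(x,w)-Q_t(x,v)\le Q_t(x',w)-Q_t(x',v)\le0. \tag{8}
$$

The outer inequalities hold by optimality, and the middle one is $D(v)\le D(w)$. So $v$ and $w$ are both optimal at both states, which contradicts the maximality of $w$ at $x'$. With $\underline g_t$ in place of $\overline g_t$, it contradicts the minimality of $v$ at $x$. Hence both strategies satisfy (3). ∎

### B. Some comments on the proof

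The two proofs compare as follows.

| | Proof in [1] | Proof above |
|---|---|---|
| Auxiliary constructions | Folding operators and a folded MDP | None |
| Backward inductions | Three, one of them inside [3] | One |
| Evenness of $V_t$ and the strategy | A separate proposition | A case of (3) |
| Structural results imported | Two, extended from integer to real states | None |

The model in [1] also assumes continuous densities and lower semi-continuous costs. Neither assumption was used above. The claim about $V_t$ needs no order on $\mathbb U$, and it holds with an infimum in (1).

**Remark 2** (Infinite expected costs). The claims about $V_t$ and $\overline g_t$ remain true if $Q_t$ and $V_t$ may equal $+\infty$. If $m=\infty$, then $Q_t\equiv\infty$ and there is nothing to prove. Otherwise (6) still holds. Integrating the hypotheses without subtracting gives, for $|x|\le|x'|$ and $w<v$,

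$$
Q_t(x,u)\le Q_t(x',u),\qquad Q_t(x',v)+Q_t(x,w)\le Q_t(x',w)+Q_t(x,v).
$$

The first inequality gives $V_t(x)\le V_t(x')$. If $V_t(x')<\infty$, the second shows that all four terms in (8) are finite, and the argument is unchanged. If $V_t(x')=\infty$, every action is optimal at $x'$, so $\overline g_t(x')\ge\overline g_t(x)$.

## III. Remark on the infinite horizon

Let the cost $c$ be time-homogeneous and the discount factor be $\beta\in(0,1)$. In [1, Sec. IV], the Bellman operator is assumed to be a contraction with fixed point $V_\beta$. We need only the usual consequence that the iterates

$$
V^{(0)}=0,\qquad V^{(n+1)}(x)=\min_{u\in\mathbb U}\big\{c(x,u)+\mathbb E_{x,u}[\beta V^{(n)}(Z)]\big\}
$$

converge pointwise to $V_\beta$.

The induction step in Section II uses no structure of $V$ other than (3). Taking $V=\beta V^{(n)}$ shows that, under (C1)–(C3), every iterate satisfies (3), and therefore so does $V_\beta$. Taking $V=\beta V_\beta$ then shows that, under (C1)–(C5), the largest and smallest minimizers in the Bellman equation satisfy (3) whenever they exist.

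## IV. Remarks about integer states

Let $\mathbb X$ be $\mathbb Z$ or $\{-a,\dots,a\}$, let $p$ be a mass function, and replace the integral in (4) by a sum. Identity (5) holds for $y\ge1$. The infimum defining $r(s)$ is now attained, so $\{z:V(z)>s\}=\{z:|z|\ge r(s)\}$ exactly. Moreover, $r(s)\ge1$ because $V(0)\le s$. The rest of the proof is unchanged and gives the following form of [1, Theorem 2].

**Theorem 2.** *Theorem 1 holds for integer states, with (C3) and (C5) required only for $y\ge1$.*

Omitting $y=0$ is useful. For integer states, $S(0|x;u)=p(0|x;u)=-S(1|x;u)$, so imposing (C3) at both values would force $p(0|x;u)$ to be independent of $x$.

## V. An example: Power allocation in remote estimation

Identity (5) also shortens the verification of the example in [1, Sec. VI], which takes four auxiliary lemmas there. The state is an estimation error in $\mathbb R$ or $\mathbb Z$, the terminal cost is zero, and

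$$
c(x,u)=\lambda(u)+(1-q(u))\,d(x),\qquad p(z|x;u)=q(u)\varphi(z)+(1-q(u))\varphi(z-\alpha x).
$$

Here $\alpha\in\mathbb X$ is a constant and $\lambda$ is the cost of transmission. The reception probability $q\colon\mathbb U\to[0,1]$ is increasing, and the distortion $d$ is even and quasi-convex. The noise $W$ has a density or mass function $\varphi$ that is even and is decreasing on $\mathbb X_{\ge0}$.

Condition (C2) holds because $\varphi$ is even. Writing $H_y(b)=\mathbb P(|b+W|<y)$, with $y\ge1$ in the integer case, we get from (5) that

$$
S(y|x;u)=-q(u)H_y(0)-(1-q(u))H_y(\alpha x).
$$

The function $H_y$ is a decreasing function of $|b|$. This is the one-dimensional case of Anderson's inequality [11], and the usual slicing argument proves it:

$$
H_y(b)=\int_0^\infty\operatorname{length}\big(\{\varphi>s\}\cap(-b-y,\,-b+y)\big)\,ds.
$$

Each set $\{\varphi>s\}$ is empty or an interval centered at zero, and the overlap of two intervals of fixed lengths decreases as their centers move apart. For integer states, the same argument applies after each integer in the two sets is replaced by the unit interval centered at it.

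Thus both $c$ and $S(y|\cdot\,;\cdot)$ have the form $k(u)+(1-q(u))f(x)$ with $f$ even and quasi-convex. For $|x|\le|x'|$, the increment of such a function is $(1-q(u))(f(x')-f(x))$, which is non-negative and decreasing in $u$. This verifies (C1) and (C3)–(C5). By Theorems 1 and 2, the value functions and the optimal power allocations (2) are even and quasi-convex.

## VI. Conclusion

Up to a constant, the value-action function is the per-step cost plus a superposition of the tail probabilities $1+S(y|x;u)$, with non-negative weights that do not depend on $(x,u)$. It therefore inherits the evenness, monotonicity and submodularity assumed of those functions. This observation, together with a comparison of two actions, proves the theorem of Chakravorty and Mahajan without folding and without citing the theory of monotone MDPs.
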